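# A Short Proof of the Embedding of Mixed 0–1 Branch-and-Bound in Linear Bilevel Branch-and-Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audet, Hansen, Jaumard, and Savard proved that the Beale and Small algorithm for mixed 0–1 programming is embedded in the Hansen, Jaumard, and Savard algorithm for linear bilevel programming. We give a shorter proof. The setting is theirs, made explicit: the continuous relaxation is bounded, both algorithms solve linear programs and break ties in the same way, and forced fixings are made before the next relaxation is solved. A single translation rule accounts for conditional fixing, branching, and backtracking. Neither the duality theorem nor any property of the penalties is used.

**Key Words.** Bilevel programming, mixed 0–1 programming, embedded algorithms, branch-and-bound methods, penalties.

## 1. Introduction

A reformulation relates the optimal solutions of two problems, but says little about how they are found. To compare algorithms as well, Audet et al. (Ref. 1; see also Refs. 2–3) introduced the notion of embedding: one algorithm is embedded in another if the second, run on the reformulated instance, visits exactly the reformulations of the subproblems visited by the first. Their main theorem states that the algorithm of Beale and Small (Ref. 4) for mixed 0–1 programming (MIP) is embedded in that of Hansen et al. (Ref. 5) for linear bilevel programming (BLP).

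The reformulation involved lets a follower compute $\min\{u_i,1-u_i\}$, which the leader requires to be zero. Reference 1 traces this device to Savard (Ref. 6), and Vicente et al. (Ref. 7) use a penalized version of it. Kleinert et al. (Ref. 8) survey the later use of mixed-integer techniques in bilevel programming.

The only proof of the embedding theorem known to us is that of Ref. 1. It rests on four preliminary results, concerning the relaxations, the fixing of variables, the follower dual, and the penalties. It then treats conditional fixing, branching, and backtracking separately.

We prove the same theorem from one short lemma. The idea is to index both algorithms by the bounds $u_i\ge0$ and $1-u_i\ge0$, rather than by the variables $u_i$. Giving either value to a Boolean variable of the bilevel algorithm then amounts to making one bound tight, and the three operations become a single one. Viewing a 0–1 condition as a choice between two tight bounds is standard in disjunctive programming (Balas, Ref. 9). The same bookkeeping, with literals and unit clauses, is used for satisfiability (Davis et al., Ref. 10).

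Section 2 fixes the notation and Section 3 recalls the reformulation. Section 4 contains the algorithms, the proof, and an example. Section 5 compares the two proofs.

## 2. Formulations

**2.1. Bilevel Programming Problem.** A leader chooses $x$ and a follower answers with $y$:

$$
\begin{aligned}
\text{(BLP)}\quad \max_{x,y}\quad & c^{t}x+d^{1t}y,\\
\text{s.t.}\quad & A^1x+B^1y\le b^1,\\
& y\in\arg\max_y\,\{d^{2t}y : A^2x+B^2y\le b^2\}.
\end{aligned}
$$

Sign constraints, if any, are counted among the rows, and the leader constraints may include equations. A point $(x,y)$ satisfying the linear constraints is called *rational* if $y$ solves the follower problem at $x$. The *leader relaxation* is the linear program obtained by keeping the constraints of both levels and dropping the follower objective.

**2.2. Mixed 0–1 Programming Problem.** An instance $P$ of this problem has the form

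$$
\begin{aligned}
\text{(MIP)}\quad \max_{x,u}\quad & c^tx+e^tu,\\
\text{s.t.}\quad & Ax+Eu\le b,\quad x\ge0,\quad u\in\{0,1\}^n.
\end{aligned}
$$

Its *continuous relaxation* allows $u\in[0,1]^n$. As in Ref. 1, the relaxed feasible region is assumed to be bounded. Objective functions may contain a constant term.

A *label* is a pair $r=(i,h)$ with $1\le i\le n$ and $h\in\{0,1\}$, and its *opposite* is $\bar r=(i,1-h)$. Put

$$t_{(i,0)}=u_i,\qquad t_{(i,1)}=1-u_i.$$

The bounds on $u$ are then $t_r\ge0$, and $t_r+t_{\bar r}=1$. To *impose* $r=(i,h)$ is to require $t_r=0$, that is, to replace $u_i$ by $h$. The resulting instance of MIP is denoted by $P|r$. The remaining variables keep their indices.

## 3. Reformulation

Reformulation MIP $\to$ BLP of Ref. 1 sends $P$ to the following instance, in which the leader controls $(x,u)$ and the follower controls $v$:

$$
\begin{aligned}
\Phi(P):\quad \max_{x,u,v}\quad & c^tx+e^tu,\\
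\text{s.t.}\quad & Ax+Eu\le b,\quad x\ge0,\quad 0\le u\le 1,\quad v=0,\\
& v\in\arg\max_v\Big\{\sum_i v_i : v_i\le t_r\ \text{ for every label } r=(i,h)\Big\}.
\end{aligned}
$$

The follower constraints are thus indexed by the labels. The unique optimal answer of the follower is $v_i=\min\{u_i,1-u_i\}$. Hence, for a point of the leader relaxation,

$$(x,u,0)\text{ is rational}\iff u\in\{0,1\}^n. \tag{1}$$

In particular, $P$ and $\Phi(P)$ have the same optimal solutions $(x,u)$.

## 4. Embedded Algorithms

**Definition 4.1.** (Ref. 1.) Let $\Phi$ map the instances of one problem to those of another. An algorithm for the first problem is *embedded* through $\Phi$ in an algorithm for the second if the following holds for every instance $P_0$: when the first algorithm generates the subproblems $P_0,P_1,\dots$, the second, started on $\Phi(P_0)$, generates $\Phi(P_0),\Phi(P_1),\dots$.

For the algorithms below, the generated subproblems are those met at successive visits to Step b. Steps are lettered as in Ref. 1, and $z_{\rm opt}$ is the incumbent value.

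Both algorithms attach penalties to slack variables. Let an optimal tableau, with nonbasic variables $s_j$, express the objective and a positive slack $s$ as

$$z=z^*-\sum_j c_j^*s_j,\qquad s=b^*-\sum_j a_j^*s_j.$$

The *penalty* of $s$ is

$$b^*\min\{c_j^*/a_j^* : a_j^*>0\}, \tag{2}$$

where an empty minimum is $+\infty$. A slack equal to zero has penalty 0. An infeasible relaxation has value $z^*=-\infty$.

**4.1. Bilevel Programming Problem.** The algorithm of Ref. 5 gives each follower constraint $r$ a Boolean variable $\alpha_r$ and the penalty $p_r$ of its slack. Setting $\alpha_r=1$ turns the constraint into an equation, which is used to eliminate a follower variable. Setting $\alpha_r=0$ adds no linear constraint. Each remaining follower variable $y_j$ with $d_j^2\ne0$ yields the *monotonicity relation*

$$\sum_{r:\ d_j^2B^2_{rj}>0}\alpha_r\ge1. \tag{3}$$

The relations are kept in a set $R$, and a relation is dropped once it is satisfied. We state the algorithm with the branching rule used in the theorem of Ref. 1.

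**Algorithm AL(BLP).**

- **Step a.** Set $z_{\rm opt}=-\infty$, leave all $\alpha_r$ free, and form $R$ (see Remark 4.1).
- **Step b.** Solve the leader relaxation, obtaining $(x^*,y^*)$ and $z^*$. If $z^*\le z_{\rm opt}$, go to Step m.
- **Step c.** If the current follower problem at $x^*$ has an infeasible dual, go to Step m.
- **Step d.** If $(x^*,y^*)$ is not rational for the current subproblem, go to Step f.
- **Step e.** If it is rational for the initial instance, make it the incumbent and go to Step m.
- **Step f.** Compute the penalties. If, in some relation, every member $\alpha_r$ has $z^*-p_r\le z_{\rm opt}$, go to Step m.
- **Step h.** Set $\alpha_r=0$ for every $r$ with $z^*-p_r\le z_{\rm opt}$.
- **Step i.** If all members of some relation are at 0, go to Step m.
- **Step j.** Add to $R$ any missing relation (3), and remove redundant ones.
- **Step k.** If some relations have exactly one member not at 0, set those members to 1 and go to Step b.
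- **Step l.** Branch by setting to 1 a free $\alpha_r$ of largest penalty. Go to Step b.
- **Step m.** Find the latest branching $\alpha_r=1$ not yet reversed, and stop if there is none. Cancel it and all later assignments, set $\alpha_r=0$, update the subproblem, and go to Step b.

**4.2. Mixed 0–1 Programming Problem.** In the algorithm of Ref. 4, $p_r$ is the penalty of $t_r$, the slack of the bound $t_r\ge0$. Only labels of unfixed variables are considered.

**Algorithm AL(MIP).**

- **Step a.** Set $z_{\rm opt}=-\infty$.
- **Step b.** Solve the continuous relaxation, obtaining $(x^*,u^*)$ and $z^*$. If $z^*\le z_{\rm opt}$, go to Step m.
- **Step d.** If $u^*$ is a 0–1 vector, make $(x^*,u^*)$ the incumbent and go to Step m.
- **Step f.** Compute the penalties. If $z^*-\min\{p_r,p_{\bar r}\}\le z_{\rm opt}$ for some $r$, go to Step m.
- **Step k.** If some labels $r$ have $z^*-p_r\le z_{\rm opt}$, impose their opposites and go to Step b.
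- **Step l.** Branch by imposing a label of largest penalty. Go to Step b.
- **Step m.** Find the latest branching label $r$ not yet reversed, and stop if there is none. Cancel it and all later fixings, impose $\bar r$, and go to Step b.

**4.3. Embedding of Algorithm AL(MIP) in AL(BLP).** Two runs can be compared only after the choices left open above have been settled. We use the following conventions.

**(C1)** Fixed leader variables are replaced by their values. A constraint reduced to a true inequality between constants is deleted, with its Boolean variable. In a relaxation, $v=0$ is substituted as well, and repeated constraints are kept once. Both algorithms obtain the same optimal tableau from the same linear program, and break ties in Step l alike.

**(C2)** Forced fixings are made before returning to Step b. In particular, the update in Step m of AL(BLP) includes the rule of Step k.

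These conventions are at work in Ref. 1. The relaxation is reduced in this way just before Proposition 4.2 there, and (C2) is used in the proof and the example that follow it. Section 4.4 shows that the theorem fails if Step m omits the forced fixing.

**Lemma 4.1.** The relations of $\Phi(P)$ are $\alpha_r+\alpha_{\bar r}\ge1$. Under (C1) and (C2), assignments in $\Phi(P)$ translate as follows:

$$\alpha_r=1\ \text{ produces }\ \Phi(P|r),\qquad \alpha_r=0\ \text{ produces }\ \Phi(P|\bar r). \tag{4}$$

**Proof.** Let $r=(i,h)$. In the follower problem, $v_i$ occurs only in the objective and in constraints $r$ and $\bar r$, each time with coefficient 1. This gives the relations.

Setting $\alpha_r=1$ substitutes $t_r$ for $v_i$, so the leader constraint $v_i=0$ becomes $t_r=0$. Constraint $\bar r$ then reads $0\le1$, and what remains is $\Phi(P|r)$. Setting $\alpha_r=0$ forces $\alpha_{\bar r}=1$, which is the case just treated. □

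In view of (4), we say that AL(BLP) imposes $r$ when it sets $\alpha_r=1$, and imposes $\bar r$ when it sets $\alpha_r=0$.

**Theorem 4.1.** For instances with a bounded continuous relaxation, and under (C1) and (C2), AL(MIP) is embedded in AL(BLP) through $\Phi$.

**Proof.** We show that the algorithms always reach Step b with the same incumbent and the same history of imposed labels. By (4), their subproblems are then $P$ and $\Phi(P)$ for some $P$, as required. The claim holds after Step a. Assume that it holds at some visit to Step b.

Since $v=0$, follower constraint $r$ is the bound $t_r\ge0$, with the same slack. The two relaxations are therefore one linear program, and the algorithms share $(x^*,u^*)$, $z^*$, and every $p_r$. Thus, Steps b agree.

Step c does nothing, because the constraints of the follower dual, $\lambda\ge0$ and $\lambda_r+\lambda_{\bar r}=1$, are satisfied by $\lambda\equiv1/2$. By (1), applied to the current and to the initial instance, Steps d and e accept exactly when $u^*$ is a 0–1 vector, as does Step d of AL(MIP). The relations are the pairs of opposite labels, so Steps f are the same test. If this test does not fathom the subproblem, Step h sets at most one member of each pair to 0, and Step i does nothing. Step j does nothing either, since $R$ is already complete.

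What is left consists of assignments. Read through (4), Steps h and k together, Step l, and Step m of AL(BLP) are respectively Steps k, l, and m of AL(MIP). Hence, both algorithms stop, or both return to Step b with the claim still true. □

The next two remarks show that the theorem also covers other readings of the algorithms.

**Remark 4.1.** The proof and the example of Ref. 1 have the relations available from the start, as in our Step a. The listing there begins with $R=\emptyset$ and fills it at the first Step j. This only disables Steps f and i in the first pass, and we check that they would not have acted.

In that pass $z_{\rm opt}=-\infty$, so either step could act only if $p_r=p_{\bar r}=+\infty$ for some $r$. Then $t_r$ and $t_{\bar r}$ would be basic, with opposite coefficients $a_j^*$, none of them positive. All these coefficients would vanish, making $t_r$ a constant function of the nonbasic variables. This is impossible: the initial relaxation has only inequality constraints, so its nonbasic variables are affine coordinates for the whole $(x,u)$-space.

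**Remark 4.2.** The proof shows that the same fixings are available to both Steps k. It therefore applies unchanged if each visit to Step k makes only one of them, provided that both algorithms choose the same one and discard the others.

**4.4. Example.** Consider the instance

$$\max\{x+7u_1+9u_2 : x+2u_1+3u_2\le4,\ x\ge0,\ u\in\{0,1\}^2\}.$$

Let $w$ be the slack of the first constraint. The first optimal tableau is

$$
z=13-t_{(1,1)}-2x-3w,\qquad u_1=1-t_{(1,1)},\qquad u_2=\tfrac23+\tfrac23t_{(1,1)}-\tfrac13x-\tfrac13w.
$$

It gives $p_{(1,0)}=1$, $p_{(1,1)}=0$, $p_{(2,0)}=4$, and $p_{(2,1)}=1/2$. One table describes both runs.

| Pass | $(x^*,u^*)$ | $z^*$ | Outcome | AL(BLP) sets | AL(MIP) sets |
|---|---|---|---|---|---|
| 0 | $(0,1,2/3)$ | $13$ | branch | $\alpha_{(2,0)}=1$ | $u_2=0$ |
| 1 | $(2,1,0)$ | $9$ | new incumbent, backtrack | $\alpha_{(2,0)}=0$ | $u_2=1$ |
| 2 | $(0,1/2,1)$ | $25/2$ | $p_{(1,0)}=5/2$, $p_{(1,1)}=+\infty$, fix | $\alpha_{(1,1)}=0$ | $u_1=0$ |
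| 3 | $(1,0,1)$ | $10$ | new incumbent, stop | | |

In each row, the last two columns are related by (4). If the assignment $\alpha_{(2,0)}=0$ in pass 1 were not followed by the fixing it forces, AL(BLP) would solve the initial relaxation a second time, which AL(MIP) does not do.

**4.5. Branching Rules.** The argument does not depend on how penalties are computed or how a label is selected.

**Corollary 4.1.** In both algorithms as stated above, replace (2) by a common rule computing penalties from the optimal tableau. Replace the choice in Step l by a common rule selecting a label from the tableau and the penalties. Under the assumptions of Theorem 4.1, the embedding still holds.

**Proof.** The proof of Theorem 4.1 uses only that the two algorithms obtain the same penalties and the same branching label from the same tableau. □

## 5. Discussion

The theorem, the reformulation, and the invariant relating the two runs belong to Audet et al. So do the observations that the relaxations coincide and that the relations have two terms, and Lemma 4.1 is a close relative of their Proposition 4.1. All of these facts are proved afresh here.

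The saving comes from using the labels as common indices. A follower constraint and the corresponding bound become the same row of the same linear program, so there are no longer two families of penalties to be matched through dual-simplex iterations. Rule (4) covers both values of a Boolean variable and both values of $u_i$, so fixing, branching, and backtracking need no separate arguments. An explicit feasible point replaces the appeal to duality.

As in Ref. 1, the result concerns the sequences of subproblems. It does not compare running times, and it does not decide whether AL(BLP) is embedded in AL(MIP) through some other mapping.
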